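# A Nested Selection Procedure and the Value of a Simulation Budget under Hierarchical Normal Priors

Claude

*Autonomous unpublished manuscript*

We determine how much any adaptive procedure can gain from $T$ simulation replications when the response surface is a sum of independent, centered normal effects attached to the regions of an arbitrary nested partition. The output noise is normal and all variances are known. Once $T$ suffices for one informative comparison, the Bayes-optimal gain equals, up to universal constants, a deterministic max–min quantity computed from the partition. A nested-partitions procedure that never backtracks attains a constant fraction of it. This holds at every common noise level if the solutions have equal prior variances, and for arbitrary prior variances if the common noise variance dominates them. In other cases the bounds differ by an explicit factor.

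Additional Key Words and Phrases: Bayesian ranking and selection, chaining, nested partitions, optimization via simulation

## 1. INTRODUCTION

When a feasible region is too large to simulate exhaustively, a search must divide its replications between seeing new solutions and distinguishing those it has seen. Pichitlamken and Nelson [2003] combine the Nested Partitions (NP) method of Shi and Ólafsson [2000] with a selection procedure at every step. Their experiments suggest that repeated careful selection pays off, even though few solutions are ever simulated. Their convergence guarantee, however, depends on visiting every solution infinitely often. This leaves open what partitioning and selection can achieve with a finite budget, and whether some other search could do much better.

In this article, we answer both questions for a standard model of clustered good solutions. Let $\Theta$ be a finite set that is split into at least two regions, each of which is split further until only singletons remain. The splits may have any sizes and depths. Each region $R\ne\Theta$ carries an independent effect $\xi_R\sim N(0,v_R)$, where $v_R\ge0$, and

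$$\mu(x)=\sum_{R\ni x}\xi_R,\qquad t(x)=\operatorname{Var}\mu(x),\qquad \tau^2=\max_x t(x)>0 .$$

A replication at $x$ returns $\mu(x)$ plus independent $N(0,\sigma_x^2)$ noise, where $\sigma_x>0$. A *procedure* knows the partition and the variances. It chooses $X_1,\dots,X_T$ adaptively, possibly at random, observes $Y_1,\dots,Y_T$, and returns a solution $\hat X$. The value of the budget is

$$V(T)=\sup \mathrm E\,\mu(\hat X),$$

where the supremum is over all procedures. Thus $V(T)$ is the optimal expected improvement over choosing without simulation. Define

$$S=\max_x\{t(x)+\sigma_x^2\},\qquad \kappa=\max_x\frac{S-t(x)}{\sigma_x^2}\ge1 .$$

With a common noise variance $\sigma^2$, we have $\kappa=1$ if the $t(x)$ are equal, and $\kappa\le2$ if $\sigma\ge\tau$.

We define a deterministic quantity $\Phi(T)$, the value of the best affordable *plan* of nested selections, and prove that

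$$c\,\{\tau+\Phi(T)\}\ \le\ V(T)\ \le\ C\sqrt\kappa\,\{\tau+\Phi(T)\}\qquad\text{for all }T\ge 2S/\tau^2, \tag{1}$$

with universal constants $c,C>0$. The upper bound is the main contribution. A replication carries information about every region that contains its solution, so a clever procedure might hope to use it at many levels at once. For bounded $\kappa$, inequality (1) shows that such reuse, together with backtracking and fully sequential allocation, is worth at most a constant factor.

Knowledge-gradient policies handle correlated and hierarchical beliefs [Frazier et al. 2009; Mes et al. 2011], and constant-factor approximations are known for budgeted learning with independent alternatives [Guha and Munagala 2007]. Dorard and Shawe-Taylor [2010] and Hong et al. [2022] give regret bounds for normal tree priors, and Nguyen et al. [2024] bound the selection error under hierarchical priors. These bounds grow with the size of the problem and do not identify the optimal gain. Optimistic tree search [Bubeck et al. 2011] has worst-case guarantees under smoothness assumptions.

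The closest work concerns search in random trees [Karp and Pearl 1983; Pemantle 2009]. For binary trees whose variances depend only on depth, Addario-Berry and Maillard [2020] locate the asymptotic threshold between values found in polynomial time and values that require exponential time. They use greedy descent through blocks of levels, and they sketch how averages of leaves can replace observations of internal nodes. Our procedure builds on both ideas. To our knowledge, (1) is the first constant-factor characterization that covers irregular partitions, noisy outputs and finite budgets.

With an unlimited budget, the problem reduces to estimating $\mathrm E\max_x\mu(x)$, which the majorizing measure theorem solves [Talagrand 1987]. Our plans are budgeted versions of the packing trees in that theory, and the first step of Appendix B is its ranking argument. Appendix C uses sequential chaining [Rakhlin et al. 2015] with relative-entropy bounds [Audibert and Bousquet 2007]. The new ingredients are a path decomposition governed by the price of a replication, and a randomized code that tracks the returned solution through the data.

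Section 2 describes the procedure and Section 3 states its properties. Section 4 gives examples, and Section 5 concludes. The two main lemmas are proved in the appendixes. We write $A\lesssim B$ when $A\le CB$ for a universal constant $C$, and $A\asymp B$ when this holds in both directions.

## 2. NESTED SELECTION

The following is an outline of Procedure Nested Selection (NS). Here $C_0\ge1$ is a universal constant fixed in Appendix A.

(1) *Planning.* Compute the price $p_*$ of Section 2.3. If $p_*T\ge8C_0\tau$, construct the plan described there and go to Step (2). Otherwise, take a solution of prior variance $\tau^2$ and a solution in a different top-level region. Simulate each $\lfloor T/2\rfloor$ times and return the one with the larger average.

(2) *Search and Selection.* While the plan prescribes another stage, do the following.

  (a) *Partitioning.* Form the candidate subregions of that stage (Section 2.1).

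  (b) *Sampling.* Average the outputs of a systematic sample from each candidate (Section 2.2).

  (c) *Selection.* Move to the candidate with the largest estimated mean and discard the others.

(3) *Termination.* Return the solution at which the plan ends.

### 2.1 Stages and Plans

Draw the partition as a tree in which the edge leading to $R$ is a segment of length $v_R$, and contract edges of length zero. A *point* is any location on this tree. Its *depth* $t(u)$ is its distance from the root. We count $u$ as lying below itself. The solutions below a point form a region.

Realize each effect as the increment of an independent Brownian motion along its edge. This defines a value $B(u)$ at every point, with $B(\text{root})=0$ and $B(x)=\mu(x)$.

A *band* is a dyadic subinterval $I=(a,a+w]$ of $(0,\tau^2]$. A *stage at* $u$ consists of a band with $a\ge t(u)$, an integer $k\ge2$, and $2^k$ *candidates*. The candidates are points of depth $a+w$ below $u$ whose paths from the root are disjoint within the band. Let $n(I)$ be the least power of two that is at least $C_0(S-a)/w$. The stage has

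$$\text{value }\sqrt{kw}\qquad\text{and}\qquad\text{cost }2^k\,n(I).$$

A *plan at* $u$ is a finite object defined recursively. It is either a solution below $u$, or a stage at $u$ together with a plan at each candidate. Its value is the smallest total stage value along a branch, and its cost is the largest total stage cost along a branch. Set

$$\Phi(T)=\max\{\text{value of a plan at the root whose cost is at most }T\}.$$

### 2.2 Sampling and Selection

Order the solutions from left to right so that the members of every region are consecutive. For a candidate $c$, divide $[0,1)$ equally, from left to right, among the candidates of its next stage, and continue recursively. This assigns a terminal solution $x_c(y)$ to each $y\in[0,1)$. The *mean* of $c$ is

$$m(c)=\int_0^1\mu(x_c(y))\,dy .$$

Define $m(\text{root})$ in the same way.

With $n=n(I)$, Step (2)(b) takes one replication at each of $x_c(0),x_c(1/n),\dots,x_c(1-1/n)$ and records their average $Z_c$. Step (2)(c) maximizes the conditional expectation of $m(c)$ given all averages recorded so far. This is an ordinary normal regression.

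### 2.3 Choosing the Plan

Give each replication a price $p>0$, and put

$$\rho(a,w)=\frac{w^{3/2}}{p\,(S-a)},\qquad r(I)=\lfloor\log_2\rho(a,w)\rfloor .$$

Call a band *active* if $r(I)\ge2$. Let $W_p(u)$ be the largest value of a plan at $u$, of any cost, in which every stage has $k\le r(I)$. This function is nonincreasing down the tree. Write $W_p=W_p(\text{root})$.

Active bands have $w\ge16p^2$, because $w\le S-a$. Hence $W_p$ can be computed by backward recursion over a grid of depths. For a given point, band and $k$, take the best candidate below each edge that enters the band, and keep the best $2^k$ of these.

Let $p_*$ be the smallest number of the form $2^i\tau/T$, $i=0,1,\dots$, for which $W_{p_*}\le p_*T$. When $p_*T\ge8C_0\tau$, NS uses a plan attaining $W_{p_*/2}$, shortened as follows. As soon as the cost along a branch exceeds $T/2$, the branch ends at an arbitrary solution below the current candidate.

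## 3. PROPERTIES OF NESTED SELECTION

The first lemma shows that the value of a plan can be realized (see Appendix A).

**LEMMA 3.1.** *For any plan at the root, Steps (2) and (3) use no more replications than its cost and achieve $\mathrm E\,\mu(\hat X)\gtrsim$ its value.*

The second lemma applies to all procedures (see Appendixes B and C).

**LEMMA 3.2.** *If $0<p\le\tau^3/S$, then $V(T)\lesssim\sqrt\kappa\,(\tau+W_p+pT)$.*

**THEOREM 3.3.** *In the model of Section 1, for every partition, all variances and every integer $T\ge2S/\tau^2$,*

$$\tau+\Phi(T)\ \lesssim\ V(T)\ \lesssim\ \sqrt\kappa\,\{\tau+\Phi(T)\}.$$

*Procedure NS uses at most $T$ replications and a number of real arithmetic operations polynomial in $|\Theta|$ and $T$. It achieves*

$$\mathrm E\,\mu(\hat X)\gtrsim V(T)/\sqrt\kappa .$$

PROOF. In the comparison of Step (1), the difference of the two means has variance $v\ge\tau^2$. Its estimate has error variance at most $2S/\lfloor T/2\rfloor\le3\tau^2$. The expected gain is therefore at least $v/\sqrt{2\pi(v+3\tau^2)}\gtrsim\tau$. Together with Lemma 3.1, this gives $V(T)\gtrsim\tau+\Phi(T)$.

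Every band has $w/(S-a)\le\tau^2/S$, so none is active when $p>\tau^3/(4S)$. Since $\tau/T\le\tau^3/(2S)$, it follows that $p_*\le\tau^3/S$. Lemma 3.2 now gives $V(T)\lesssim\sqrt\kappa\,p_*T$.

If $p_*T<8C_0\tau$, this proves the upper bound and the guarantee for NS. Otherwise $W_{p_*/2}>p_*T/2$, and each stage of the corresponding plan costs at most

$$2C_0\,2^k\,\frac{S-a}{w}\le\frac{4C_0\sqrt w}{p_*}\le\frac T2 .$$

The shortened plan thus costs at most $T$. A branch that was cut has cost above $T/2$, and hence value at least $p_*T/(8C_0)$. An uncut branch has value above $p_*T/2$. Therefore $\Phi(T)\gtrsim p_*T$, and NS gains $\gtrsim p_*T$ by Lemma 3.1.

Finally, NS examines $O(\log T)$ prices, each at least $\tau/T$, so each recursion involves $O(T^2)$ depths. Each regression conditions on at most $T$ averages. ∎

## 4. EXAMPLES

Both examples have equal prior variances and a common noise variance $\sigma^2$, so $\kappa=1$. We assume $T\ge2S/\tau^2$.

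### 4.1 An Unbalanced Partition

Suppose that every split separates one solution from the rest. Every stage then has a candidate containing a single solution, so some branch ends after one stage. That stage has $2^k\le T\tau^2/S$. Hence

$$V(T)\lesssim\tau\sqrt{\log(T\tau^2/S)},$$

whatever the correlations and the number of solutions.

### 4.2 Decisions of Decreasing Importance

Let $\Theta=\{0,1\}^h$ be split one coordinate at a time, with effect variance $j^{-\alpha}$ at level $j$, where $1<\alpha<2$. Let $J$ solve $J^2+\sigma^2J^{1+\alpha}=T$. With constants depending only on $\alpha$,

$$V(T)\asymp\min(h,J)^{1-\alpha/2}. \tag{2}$$

Until the levels run out, the gain thus grows as $T^{(2-\alpha)/4}$ when noise is negligible and as $(T/\sigma^2)^{(2-\alpha)/(2+2\alpha)}$ when noise dominates.

For the lower bound, place a stage with $k=2$ and $w\asymp j^{-\alpha}$ in each even level $j$ up to a small multiple of $\min(h,J)$. Such a stage costs $\lesssim j+\sigma^2j^\alpha$, so the plan is affordable. If there is no such level, the term $\tau$ suffices.

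For the upper bound, follow any branch of an affordable plan. The stages whose bands begin in levels $[2^i,2^{i+1})$ have $\sum k\le2^{i+1}$ and $\sum w\lesssim2^{i(1-\alpha)}$. By Cauchy–Schwarz, the stages beginning by level $J$ contribute $\lesssim\min(h,J)^{1-\alpha/2}$.

Any remaining bands lie in the last $O(J^{1-\alpha})$ of depth. For them, Hölder's inequality gives

$$\sum\sqrt{kw}\le\Big(\sum\frac{k^2(S-a)}w\Big)^{1/4}\Big(\sum\frac{w}{(S-a)^{1/3}}\Big)^{3/4}\lesssim\Big(\frac{T\,J^{3(1-\alpha)}}{\sigma^2+J^{1-\alpha}}\Big)^{1/4}=J^{1-\alpha/2}.$$

This proves (2).

## 5. CONCLUSION

For hierarchical normal priors with bounded $\kappa$, repeated partitioning and selection is within a constant factor of the Bayes-optimal search. The procedure also prescribes a balance between selection and exploration. Each candidate is sampled just enough to resolve its own variance $w$, and the number of candidates is capped so that a stage costs at most about $\sqrt w$ at the price $p_*$.

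The guarantee concerns expected improvement rather than the remaining optimality gap, and we have not optimized its constants. Unknown variances, unequal prior means and a sharp characterization for large $\kappa$ remain open.

## APPENDIXES

## A. PROOF OF LEMMA 3.1

The claim about cost is immediate. Fix a stage of the plan at $u$, with band $I=(a,a+w]$ and $n=n(I)$. The averages recorded on the way to this stage form a fixed list of jointly normal variables. Let $\mathcal F$ be the σ-field they generate. The event that the stage is reached belongs to $\mathcal F$.

*Sampling error.* Fix a candidate $c$. For a point $b$ below $c$, the set of $y$ for which $x_c(y)$ lies below $b$ is an interval. Its length $\nu(b)$ and the fraction $\hat\nu(b)$ of sampling points that it contains differ by at most $1/n$. Integrating over the tree below $c$ gives

$$\operatorname{Var}\{Z_c-m(c)\}\le\frac1n\Big\{\int(\nu+\hat\nu)\,db+\frac1n\sum_{i<n}\sigma^2_{x_c(i/n)}\Big\}\le\frac{2(S-a)}n\le\frac{2w}{C_0}.$$

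Let $e_c$ be $Z_c-m(c)$ minus its conditional mean given $\mathcal F$. Conditionally on $\mathcal F$, it is centered normal with variance at most $2w/C_0$.

The rule that maximizes $m(c)+e_c$ uses only recorded averages, so Step (2)(c) does at least as well in conditional expectation. The selected candidate $\hat c$ therefore satisfies

$$\mathrm E[m(\hat c)\mid\mathcal F]\ge\mathrm E[\max_c m(c)\mid\mathcal F]-4\sqrt{kw/C_0}. \tag{3}$$

*Unused randomness.* Let $G_c$ be the increment of $B$ across the band on the path to $c$. These increments are independent $N(0,w)$. Let $\mathcal E$ consist of the second, fourth, and other even-numbered candidates from the left, and let $\bar G$ be the average of $G_c$ over $\mathcal E$.

In the interval $[0,1)$ of an earlier selected candidate, the present candidates occupy the $2^k$ equal parts of a dyadic interval. If these parts are at least as long as the earlier sampling grid spacing, they contain equally many grid points. If they are shorter, the members of $\mathcal E$ contain none. Earlier rejected candidates do not involve the $G_c$ at all.

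Thus all earlier averages depend on $(G_c)_{c\in\mathcal E}$ only through $\bar G$. For $c\in\mathcal E$, write $m(c)=A_c+G_c-\bar G$. The contrasts $G_c-\bar G$ are independent of $\mathcal F$ and the $A_c$ jointly.

The function $A\mapsto\mathrm E\max_{\mathcal E}(A_c+G_c-\bar G)$ is convex and symmetric. It is therefore at least $\bar A+\mathrm E\max_{\mathcal E}G_c$, where $\bar A$ is the average of the $A_c$, which is also the average of $m(c)$ over $\mathcal E$. Since $m(u)$ is the average over all candidates,

$$\max_c m(c)-m(u)\ge\tfrac12\{\max_{\mathcal E}m(c)-\bar A\}.$$

Because $|\mathcal E|=2^{k-1}\ge2$, we obtain $\mathrm E[\max_c m(c)-m(u)\mid\mathcal F]\gtrsim\sqrt{kw}$.

Choose $C_0$ so large that the loss in (3) is at most half this lower bound. Then $\mathrm E[m(\hat c)-m(u)\mid\mathcal F]\gtrsim\sqrt{kw}$. Summing over the stages reached, and using $\mathrm E\,m(\text{root})=0$, proves the lemma. ∎

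## B. DECOMPOSING A PATH

From now on, rescale so that $\tau=1$, fix $p\le1/S$, and drop the subscript from $W_p$. We show that the path to any solution splits into pieces that are short or have short descriptions, with a total weight controlled by $W$.

*Ranks.* Fix a point $u$ and a band $I=(a,a+w]$ with $a\ge t(u)$. Consider the points of depth $a$ below $u$ that have descendants at depth $a+w$. Score each by the largest value of $W(\cdot)$ among those descendants. Rank them by decreasing score, breaking ties in a fixed way.

Suppose that $b$ has *$I$-rank* $j$ below $u$, and that $b'$ lies below $b$ at depth $a+w$. The best descendants of the leading points form a stage, so

$$W(u)-W(b')\ge\sqrt{kw}\quad\text{whenever }k=\min\{\lfloor\log_2j\rfloor,r(I)\}\ge2. \tag{4}$$

*Lists.* Let $F(u)$ contain each point $b$ that lies at the top of some active band $I$ of width at most $t(b)-t(u)$ and has $I$-rank at most $2^{r(I)}$ below $u$. Then

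$$\#\{b\in F(u):t(b)-t(u)\le y\}\le3\rho(t(u),y)^3. \tag{5}$$

To see this, put $y'=\min\{2y,1-t(u)\}$ and $\rho'=\rho(t(u),y')$. The relevant bands lie in $(t(u),t(u)+y']$. They satisfy $w/(S-a)\le y'/(S-t(u))$, and hence $4\le\rho(a,w)\le\rho'\sqrt{w/y'}$. There are thus at most $\rho'^2/8$ such bands, each contributing at most $\rho'$ points. This gives (5).

Let $\gamma(a)$ be the least power of two, with negative exponents allowed, such that $\rho(a,\gamma(a))\ge64$. Then $\gamma$ is nonincreasing, $\rho(a,\gamma(a))<182$, and $\gamma(a)\lesssim1$. Put

$$f(a,y)=\sqrt{y\log\{2+\rho(a,y)\}}.$$

**LEMMA B.1.** *The path to each solution $x$ can be cut deterministically into an initial segment ending at a point $u_0(x)$, a sequence of pieces, and a final segment, with the following properties.*

(i) $\mathrm E\max_xB(u_0(x))\lesssim1+W$.

(ii) *The final segment has length $\lesssim p^2$.*

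(iii) *If a piece has top $u$ at depth $a$, then $a$ is a multiple of $\gamma(a)/8$, and $\gamma(a)\le(S-a)/100$. The piece is either* listed *or* short. *A listed piece has length at least $\gamma(a)$ and ends in $F(u)$. A short piece has length $\gamma(a)$, except that one ending at $x$ may be shorter.*

(iv) *For a piece of length $y$, let $\bar y=\max\{y,\gamma(a)\}$. Then $\sum_{\rm pieces}f(a,\bar y)\lesssim1+W$.*

PROOF. *The initial segment.* For $l\ge0$, put

$$a_l=2^{-l}\max\{\lfloor2^lt(x)\rfloor-1,0\},\qquad I_l=(a_l,a_l+2^{-l-1}],$$

and let $b_l$ be the point of the path at depth $a_l$. We have $a_0=0$, $t(x)-a_l<2^{1-l}$, and $a_l-a_{l-1}\in\{0,2^{-l},2^{1-l}\}$. If $a_l>0$, then $I_l\subset(a_l,a_{l+1}]$.

Let $j_l$ be the $I_l$-rank of $b_l$ below $b_{l-1}$, with $j_l=1$ if $a_l=0$. Let $L$ be the first $l\ge1$ for which $I_l$ is inactive or $j_l>2^{r(I_l)}$. Set $u_0=b_{L-1}$.

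For $l<L$ with $j_l\ge4$, inequality (4) gives $W(b_{l-1})-W(b_{l+1})\gtrsim2^{-l/2}\sqrt{\log j_l}$. Hence

$$\sum_{1\le l<L}2^{-l/2}\sqrt{\log(10j_l^2)}\lesssim1+W. \tag{6}$$

Give each possible sequence $(b_0,\dots,b_l)$ the weight $\pi_l=\prod_{1\le i\le l}(10j_i^2)^{-1}$. Each step is specified by a rank and one of three depths, so the weights over all sequences and all $l\ge1$ sum to at most one. With probability at least $1-e^{-\zeta}$, every such sequence therefore satisfies

$$B(b_l)-B(b_{l-1})\le2^{1-l/2}\sqrt{\zeta+\log(1/\pi_l)}.$$

Sum over $l<L$, using subadditivity of the square root and (6). On this event, $B(u_0(x))\lesssim1+W+\sqrt\zeta$ for all $x$. Integrating the tail bound proves (i).

*The pieces.* Given $u_h$ at depth $a$, stop if $u_h=x$ or $\gamma(a)>(S-a)/100$. The latter implies $S-a\lesssim p^2$, which proves (ii).

Otherwise, suppose first that the path contains a point of $F(u_h)$ at distance at least $\gamma(a)$ from $u_h$. Let $u_{h+1}$ be the deepest such point, which gives a listed piece. If there is no such point, advance by $\gamma(a)$, or to $x$ if it comes first, which gives a short piece. In both cases, no point of the path strictly below $u_{h+1}$ belongs to $F(u_h)$.

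An active band with top $a$ has width at least $\gamma(a)/8$, so $a$ is a multiple of $\gamma(a)/8$. The point $u_0$ is the root or lies at such a top, and every list point lies at such a top. Full short steps preserve the property because $\gamma$ is nonincreasing. This proves (iii).

For (iv), the first piece has length less than $8|I_L|$. If $I_L$ is inactive, its weight $f$ is $\lesssim1$. Otherwise (4) gives $W\ge\sqrt{r(I_L)|I_L|}$, and its weight is $\lesssim1+W$. A last piece shorter than $\gamma(a)$ has weight $\lesssim1$.

Every other piece runs from some $u_h$ to $u_{h+1}$, with $h\ge1$ and length $y\ge\gamma(a)$. It contains a band $I$ of width $w\in(y/6,y/3]$ whose top is at least $w$ below $u_h$. This band has $\rho\ge6^{-3/2}\rho(a,y)>4$, so it is active. The point of the path at its top is not in $F(u_{h-1})$, and so has $I$-rank above $2^{r(I)}$ below $u_{h-1}$. By (4),

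$$W(u_{h-1})-W(u_{h+1})\ge\sqrt{r(I)w}\gtrsim f(a,y).$$

These differences sum to at most $2W$. ∎

## C. PROOF OF LEMMA 3.2

### C.1 Two Tools

The first tool converts effects deep in the tree into independent noise.

**LEMMA C.1.** *Fix $\theta\in(0,S)$. Consider the model in which a replication at $x$ returns the value of $B$ at depth $\min\{t(x),\theta\}$ on the path to $x$, plus independent $N(0,(S-\theta)/\kappa)$ noise. Any procedure can be reproduced in this model, preserving the joint law of $X_1,\dots,X_T$, $\hat X$, and $B$ at depths up to $\theta$.*

PROOF. If $t(x)\le\theta$, then $\sigma_x^2\ge(S-\theta)/\kappa$, and we simply add noise. For the other solutions, condition on $B$ up to depth $\theta$. The parts of the model below distinct points $u$ of that depth are then independent.

For a fixed list of replications below $u$, let $\mathcal I$ be their Fisher information about $B(u)$. It is computed recursively. A replication contributes $1/\sigma_x^2$ at $x$, contributions add where they meet, and moving up a length $v$ replaces $\mathcal I$ by $\mathcal I/(1+v\mathcal I)$. This map is increasing and subadditive, so by induction $\mathcal I$ is subadditive in the list. One more replication at $x$ therefore increases $\mathcal I$ by at most

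$$\frac1{\sigma_x^2+t(x)-\theta}\le\frac\kappa{S-\theta}.$$

Given $B(u)$ and the earlier outputs, the new output is $N(\alpha+\beta B(u),\varsigma^2)$, where $\alpha,\beta,\varsigma$ are known from the history. The increase in information is $\beta^2/\varsigma^2$, so $\beta^2(S-\theta)/\kappa\le\varsigma^2$. If $Y'$ is an output of the new model, then $\alpha+\beta Y'$ plus suitable independent normal noise has the required law. ∎

In either model, regard the procedure's internal randomization as part of the data, drawn at the start. Let $K$ be the covariance matrix that the outputs would have if the realized list $X_1,\dots,X_T$ had been fixed in advance. Write $\langle z,z'\rangle=z^\top K^{-1}z'$, with norm $\|\cdot\|$.

If $K=LL^\top$ with $L$ lower triangular, the entries of $L^{-1}Y$ are the standardized prediction errors. Each is $N(0,1)$ given the past and the current $X_i$. In particular, $\mathrm E\|Y\|^2=T$.

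Let $A$ be a union of segments of the path to $\hat X$, determined by $\hat X$. Let $B(A)$ be the total increment of $B$ over $A$, and let $d_i$ be the length of the part of $A$ on the path to $X_i$. Normal conditioning gives

$$\mathrm E\,B(A)=\mathrm E\langle d,Y\rangle,\qquad\|d\|^2\le\text{length}(A). \tag{7}$$

In the model of Lemma C.1, we use (7) only when $A$ lies at depths up to $\theta$.

A *code* consists of a countable set of words with fixed weights $\pi$ summing to at most one, and a vector $z(\omega)$ for each word $\omega$. The entry $z_i(\omega)$ may depend only on $\omega$ and $X_1,\dots,X_i$. A word $\hat\omega$ is drawn from a distribution $P$ that may depend on all the data. The *cost* is $H=\mathrm E\log\{P(\hat\omega)/\pi(\hat\omega)\}$.

**LEMMA C.2.** $\mathrm E\langle z(\hat\omega),Y\rangle\le\sqrt{2H\,\mathrm E\|z(\hat\omega)\|^2}$.

PROOF. For fixed $\omega$, the $i$th entry of $L^{-1}z(\omega)$ is known before $Y_i$ is observed. Hence

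$$Q_\omega=\exp\{\lambda\langle z(\omega),Y\rangle-\lambda^2\|z(\omega)\|^2/2\}$$

has mean one, and $\mathrm E[Q_{\hat\omega}\pi(\hat\omega)/P(\hat\omega)]\le1$. Apply Jensen's inequality to the logarithm and optimize over $\lambda>0$. ∎

### C.2 One Class of Pieces

Apply Lemma B.1 to $\hat X$. Classify each piece by its type (listed or short), by the power of two $w$ with $w/2<\bar y\le w$, and by $r=\lfloor\log_2\rho(a,w)\rfloor\ge6$. Fix a class that occurs for some solution, and put

$$s=\frac{w^{3/2}}{p\,2^r},\qquad q_0=\frac{4^{-r}w}s=\frac{2^{-r}p}{\sqrt w}.$$

The top depth $a$ of any piece in the class satisfies $s/2<S-a\le s$. It is also a multiple of $2^{-r}w$, because $\gamma(a)/8\ge2^{-r}w$. We always have $w\le2s$ and $w\lesssim1$. For short pieces, $w=\gamma(a)\le s/100$ and $r\le7$.

Let $A$ be the union of the pieces in the class, and let $M$ be their number. Let $N$ count the replications whose last common point with the path to $\hat X$ has depth in $[S-s,S-s/4]$. Define

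$$m_*=\mathrm EM+q_0\,\mathrm EN,\qquad\Gamma=\mathrm E\sum\log(1+2^{-r}y/w).$$

The last sum runs over the lengths $y$ of the initial segment and of the pieces of *all* classes.

**LEMMA C.3.**

$$\mathrm E\,B(A)\lesssim\sqrt{\kappa w}\,\big\{m_*\sqrt r+2^{-r}+\Gamma+\log(1+q_0T)\big\}.$$

PROOF. If $w\le s/4$, apply Lemma C.1 with $\theta=S-s/4$. The set $A$ lies at depths up to $\theta$, and $K\succeq\{s/(8\kappa)\}\,\mathrm{Id}$. If $w>s/4$, keep the original model.

For each $j\ge0$, we construct a code whose vector $z^j$ approximates $d$. Put

$$q=\min\{1,4^{j+1}w/s\}\ge q_0 .$$

*Checkpoints.* In a listed class, the checkpoints are the tops of the pieces. In a short class, they lie at distances $\delta,2\delta,\dots$ from the top of each piece, as far as that piece extends, where $\delta=2^{-j}w$. Denote them by $c_1,\dots,c_n$ in order of depth, so that $n\le2^jM$. Let $n_i$ be the number of checkpoints on the path to $X_i$.

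*The header.* A word begins with $M$, $n$, and the gaps between the top depths of successive pieces, starting from depth zero. For listed pieces it also gives the position of each endpoint in $F(\text{top})$, ordered by depth. By (5), this position is at most $3\cdot8^{r+1}$. The header determines all checkpoint depths.

Give the empty header ($M=0$) weight $1-2^{-r}$. Give any other header weight $2^{-r-M-n-1}$, multiplied by a uniform weight for each list position and by $1/\{(g+1)(g+2)\}$ for each gap of length $g\,2^{-r}w$. Observe that

$$\log(g+2)\lesssim r+\log(1+2^{-r}\,\text{gap}/w).$$

Each gap is a sum of lengths appearing in $\Gamma$, and different gaps use different lengths. By subadditivity of $y\mapsto\log(1+y)$, the expected cost of the header is

$$\lesssim2^{-r}+r\,\mathrm EM+\mathrm En+\Gamma. \tag{8}$$

*The pointer.* Given the data, start a pointer at $h_0=0$. At time $i$, let $\ell_i=(n_i-h_{i-1})^+$. With probability $\min\{1,q\ell_i\}$, *jump* to $h_i=n_i$. Otherwise set $h_i=h_{i-1}$.

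Let $e_i=(n_i-h_i)^+$. The conditional mean of $e_i^2$ is at most $1/q$ times the conditional mean of the jump size. The jump sizes total at most $n$. Hence

$$\mathrm E\sum_ie_i^2\le\mathrm En/q,\qquad\text{and all }e_i=0\text{ if }q=1. \tag{9}$$

If $n>0$, the word also records the number $D$ of jumps, their sizes, the time of the first, and the later waiting times. A waiting time counts only replications below $c_1$. At a jump, the new checkpoint is the point of known depth on the path to $X_i$. Thus the word and $X_1,\dots,X_i$ determine $h_i$ and $c_1,\dots,c_{h_i}$.

Assign weight $2^{-D-1}$ to the number of jumps, $1/T$ to the first time, $2^{-\ell}$ to each size $\ell$, and $(e^{q_0}-1)e^{-q_0\Delta}$ to each later waiting time $\Delta\ge1$. Given the data, the record has probability at most $\prod_{\rm jumps}q\ell$. Its log ratio of probability to weight is therefore

$$\lesssim n\{1+\log(q/q_0)\}+\log(1+q_0T)+q_0\sum\Delta .$$

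A replication counted in $\sum\Delta$ either has $0<n_i<n$, in which case it is counted in $N$, or has $n_i=n>h_{i-1}$. Each replication of the second kind causes the final jump with probability at least $q$. Thus

$$q_0\,\mathrm E\sum\Delta\le q_0\,\mathrm EN+\Pr\{n>0\}.$$

Combine these bounds with (8) and $\log(q/q_0)\lesssim r+j$. The whole code has cost

$$H_j\lesssim2^j(j+1)H_*,\qquad H_*=rm_*+2^{-r}+\Gamma+\log(1+q_0T). \tag{10}$$

*The approximation.* In a listed class, the known checkpoints and list positions identify the first $h_i$ pieces. Let $z_i^j$ be their total overlap with the path to $X_i$. Then $0\le d_i-z_i^j\le we_i$.

In a short class, let $z_i^j=\delta\min\{n_i,h_i\}$, which the known checkpoints determine. Then $d_i-z_i^j$ equals $\delta e_i$ plus a rounding error in $[0,\delta)$. The rounding error vanishes unless the last common point of $X_i$ and $\hat X$ lies in a piece of the class, in which case $i$ is counted in $N$.

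For a word that becomes undecodable, set all subsequent entries to zero. If $w>s/4$, the class is listed, $q=1$, and $z^j=d$. Otherwise use (9) and the lower bound on $K$, noting that $w/s\lesssim q_0$ for short classes. In every case,

$$\mathrm E\|d-z^j\|^2\lesssim\kappa\,4^{-j}wm_* . \tag{11}$$

*Chaining.* Draw the words for different $j$ independently given the data. The pair of words at $j$ and $j-1$ is a code for $z^j-z^{j-1}$, with cost $H_j+H_{j-1}$.

By (7) and (11), $\mathrm E\|z^0\|^2\lesssim\kappa wm_*$. Also $\mathrm E\langle d-z^j,Y\rangle\to0$, by Cauchy–Schwarz. Applying Lemma C.2 to $z^0$ and to each difference, with (10) and (11), gives

$$\mathrm E\,B(A)\lesssim\sum_{j\ge0}\sqrt{\kappa\,4^{-j}wm_*\,2^j(j+1)H_*}\lesssim\sqrt{\kappa wm_*H_*}.$$

The lemma follows from $\sqrt{m_*H_*}\le m_*\sqrt r+H_*/\sqrt r$. ∎

### C.3 Summing over Classes

We sum the terms of Lemma C.3, apart from the factor $\sqrt\kappa$, over both types, all $r\ge6$, and all powers of two $w\lesssim1$.

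(a) By Lemma B.1(iv), $\sum\sqrt{wr}\,\mathrm EM\lesssim1+W$.

(b) For fixed type and $r$, the values of $s$ form a geometric sequence with ratio $2^{3/2}$. Each replication is therefore counted in at most two of the corresponding $N$. Hence

$$\sum\sqrt{wr}\,q_0\,\mathrm EN=\sum2^{-r}\sqrt r\,p\,\mathrm EN\lesssim pT .$$

(c) The terms $\sqrt w\,2^{-r}$ sum to $\lesssim1$.

(d) Summing over powers of two gives $\sum_w\sqrt w\log(1+y/w)\lesssim\sqrt y$ for every $y\ge0$. By Lemma B.1(iv),

$$\sum\sqrt w\,\Gamma\lesssim\sum_r2^{-r/2}\,\mathrm E\sum\sqrt y\lesssim1+W .$$

(e) Since $\log(1+y)\le\sqrt y$,

$$\sum\sqrt w\log(1+q_0T)\le\sum w^{1/4}2^{-r/2}\sqrt{pT}\lesssim1+pT .$$

The pieces thus contribute $\lesssim\sqrt\kappa\,(1+W+pT)$ to $\mathrm E\,\mu(\hat X)$. The initial segment contributes $\lesssim1+W$ by Lemma B.1(i). The final segment contributes $\lesssim p\sqrt T$ by Lemma B.1(ii), (7) and Cauchy–Schwarz. This proves Lemma 3.2. ∎
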